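# Optimal error bounds for case-based inference under arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case-based inference (CBI) uses a collection of solved cases to predict a credible set of solutions for a new problem. Anthony and Ratsaby bounded the error of such predictions in terms of sample width, for distributions with well-separated modes and for samples exceeding an unknown size. We prove bounds that hold for every distribution and every sample size, do not involve the number of categories, and have no extra logarithmic factors. They extend to arbitrary set-valued hypotheses, where they are governed by the size of bipartite graphs without short cycles. Outside degenerate cases, they are optimal up to an absolute constant for each pair of metric spaces, each width and each level of empirical error.

## 1 Introduction and related work

A case-based reasoner solves a new problem by consulting similar problems whose solutions are known. Hüllermeier [1] isolated the predictive part of this task, called case-based inference, in which one outputs a set of candidate solutions. Anthony and Ratsaby [2] modelled the predictor as a pair of multi-category classifiers, one on problems and one on solutions, and bounded its error in terms of their widths. Their analysis first recovers the modes of the distribution from the sample, and then bounds the two classification errors separately.

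In this paper we regard each case as an edge between a problem and a solution, and study the resulting graph. No modes need to be recovered, or even to exist.

Margin bounds for a single multi-category classifier on a metric space appear in [3], and Kontorovich and Weiss [4] obtained a logarithmic dependence on the number of categories. Hanneke and Kontorovich [5] used stable compression to remove logarithmic factors for particular learning rules. Inserting such results into the reduction of [2] leaves its distributional conditions and its threshold on the sample size in place. The robustness bounds of Xu and Mannor [6] need no such conditions, but they use a cover of the space of cases, whose size is typically the product of two covering numbers rather than their sum. For a finite set of items, learning a clustering from pairs is studied in [7]. Our setting differs in that the spaces may be infinite and the predicted relation need not come from a clustering.

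The closest general result is that of Alon, Hanneke, Moran and Waknine [8]. They combine compression of partial concept classes with chaining to obtain uniform convergence at rate $\sqrt{d/m}$ at the optimal scale, where $d$ is a dimension and $m$ is the sample size. Our Lemma 4.2 is a one-sided inequality of the same kind, and we claim no novelty for its rate. Our main bound improves on that rate as the empirical error decreases, reaching $d/m$ with no logarithm. This cannot follow from a VC-dimension bound alone, since a logarithm is then necessary in general [9]. The sampling-and-discarding bound of Campi and Garatti [10], for convex programs, also depends on the number of unfitted examples, but it carries a combinatorial factor that produces a logarithm.

We borrow several ideas. Lemma 4.1 is the standard leave-one-out argument (see [11]). Conditioning on a subsample that avoids all exceptional points comes from Clarkson and Shor [12]. Restricting to the region left unresolved by a subsample is used by Hanneke [13]. The connection between short paths and girth is the one underlying graph spanners [14]. Writing a multiway cut as an average of two-way cuts is folklore.

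Section 2 recalls the bounds of [2] and describes our improvements. Section 3 sets up the model. Sections 4 and 5 contain the probabilistic and the combinatorial arguments, respectively. Section 6 gives the error bounds and shows that they are optimal.

## 2 Case-based inference (CBI)

Let $\mathcal X$ and $\mathcal Y$ be metric spaces of problems and solutions, and let $\mathcal Z=\mathcal X\times\mathcal Y$ be the space of cases. Write $\mathcal N_1(\alpha)$ and $\mathcal N_2(\alpha)$ for the least numbers of closed balls of radius $\alpha$ that cover $\mathcal X$ and $\mathcal Y$. The packing number $\mathcal M(A,\alpha)$ is the supremum of the sizes of finite subsets of $A$ with all pairwise distances at least $\alpha$. For $\gamma=(\gamma_1,\gamma_2)\in(0,\infty)^2$, put

$$M_1=\mathcal M(\mathcal X,\gamma_1/2),\qquad M_2=\mathcal M(\mathcal Y,\gamma_2/2),\qquad N_j=\mathcal N_j(\gamma_j/6).$$

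Then $M_j\le N_j\le \mathcal N_j(\gamma_j/12)$.

### 2.1 Anthony and Ratsaby's CBI framework

A hypothesis in [2] is a pair $h=[h_1,h_2]$ of maps from $\mathcal X$ and $\mathcal Y$ into $[K]=\{1,\dots,K\}$. We call such a hypothesis *categorical*. Its credible set for $x$ is $h_2^{-1}(h_1(x))$, and its error under a distribution $Q$ on $\mathcal Z$ is

$$\operatorname{err}(h)=Q\big(h_1(X)\ne h_2(Y)\big).$$

A clustering procedure gives each of the $m$ sample cases $(x_i,y_i)$ a label $l_i$. The margin of $h_1$ at $(x_i,l_i)$ is twice the distance from $x_i$ to $\{h_1\neq l_i\}$ if $h_1(x_i)=l_i$, and is non-positive otherwise. So the empirical margin error $\widehat{\operatorname{err}}_{\gamma_1}(h_1)$ is the fraction of indices $i$ for which $h_1$ is not identically $l_i$ on the open ball of radius $\gamma_1/2$ about $x_i$. The same applies to $h_2$.

The spaces are assumed to have finite diameters $\Delta_1,\Delta_2$. The distribution must consist of modes that are separated in $\mathcal Y$ by a known distance $\tau$. Moreover, for $m\ge m_0^Q(\alpha)$, the sampled solutions within every mode must, with probability at least $1-\alpha$, be connected by steps of length at most $\tau$.

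For a sample size $m\ge m_0^Q(\delta/2)$, each of the following bounds then holds with probability at least $1-\delta$, for all $K$, all $h$ and all $\gamma_j\le\Delta_j$ [2, Theorems 6.1 and 6.2]. If both margin errors vanish, then

$$\operatorname{err}(h)\le\frac2m\Bigg(K\sum_{j=1}^2\mathcal N_j\Big(\frac{\gamma_j}{12}\Big)\log_2\frac{36\Delta_j}{\gamma_j}+2K+\log_2\frac{\Delta_1\Delta_2}{\delta^2\gamma_1\gamma_2}+10\Bigg).\tag{1}$$

In general,

$$\operatorname{err}(h)\le\sum_{j=1}^2\Bigg(\widehat{\operatorname{err}}_{\gamma_j}(h_j)+\frac1m+\sqrt{\frac2m\Big(KN_j\ln\frac{18\Delta_j}{\gamma_j}+\ln\frac{8\Delta_j}{\gamma_j\delta}+K\Big)}\Bigg).\tag{2}$$

The threshold $m_0^Q$ cannot be bounded in terms of the spaces and $\tau$. For example, let one mode consist of the real numbers $0,\tau,2\tau$, with $0$ and $2\tau$ equally likely. The threshold tends to infinity as the probability of $\tau$ tends to zero.

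### 2.2 Our contribution

Fix a tolerance $\kappa\in[0,1]$ for the empirical margin error, and define

$$\epsilon(L)=\sqrt{\frac Lm\Big(\kappa+\frac Lm\Big)}\ \le\ \sqrt{\frac{\kappa L}{m}}+\frac Lm .$$

For every $Q$ and every $m$, we show that the error of a categorical hypothesis within this tolerance exceeds its empirical margin error by

$$O\Big(\epsilon\big(M_1+M_2+\ln(1/\delta)\big)\Big).$$

This is Theorem 6.2. The choices $\kappa=0$ and $\kappa=1$ improve the orders of (1) and (2), and other choices interpolate between them. Theorem 6.3 is a version with small constants, which is numerically smaller than (1) and (2) whenever they apply.

Our main result, Theorem 6.1, is more general in two respects. It allows any assignment of credible sets to problems, so credible sets may overlap. Also, its complexity term is computed from the sample, so the spaces need not have finite diameters or covering numbers. Theorem 6.4 gives matching lower bounds in the given spaces and at the same widths.

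## 3 A distribution-free set-up for CBI

### 3.1 The probabilistic framework

The sample consists of independent cases $z_i=(x_i,y_i)$, $i\in[m]$, drawn from an arbitrary Borel probability measure $Q$ on $\mathcal Z$. We take the spaces to be separable, only to ensure measurability. The error of a non-measurable hypothesis is understood as an outer probability.

### 3.2 Inference by hypothesis

A *hypothesis* is now any set $H\subseteq\mathcal Z$. Its credible set for $x$ is $\{y:(x,y)\in H\}$. We view $H$ as the edge set of a bipartite graph on the disjoint union of $\mathcal X$ and $\mathcal Y$.

For $k\in\{1,2,\dots,\infty\}$, the *$k$-step extension* $H^{(k)}$ consists of the pairs $(x,y)$ joined in this graph by a finite path with at most $2k-1$ edges. Thus $H^{(1)}=H$. Under $H^{(2)}$, a problem also inherits the credible solutions of any problem with which it shares one.

A categorical hypothesis is identified with $H=\{(x,y):h_1(x)=h_2(y)\}$. The category is constant along paths, so **in the categorical case $H^{(k)}=H$ for every $k$**.

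For a different example, let $f$ and $g$ map problems and solutions into a common space with metric $\rho$, and let $H=\{(x,y):\rho(f(x),g(y))\le t\}$. Then $H^{(k)}$ is contained in the hypothesis of the same form with threshold $(2k-1)t$.

### 3.3 Error of H

Define $\operatorname{err}_k(H)=Q(\mathcal Z\setminus H^{(k)})$. For a categorical hypothesis this equals $\operatorname{err}(h)$ for every $k$.

The *box* of a case $z=(x,y)$ is

$$\operatorname{box}(z)=\{(x',y'):d_{\mathcal X}(x,x')<\gamma_1/2,\ d_{\mathcal Y}(y,y')<\gamma_2/2\}.$$

We say that $H$ *fits* $z$ if $\operatorname{box}(z)\subseteq H$. The *empirical margin error* $\widehat{\operatorname{err}}_\gamma(H)$ is the fraction of indices $i$ for which $H$ does not fit $z_i$.

This definition uses no labels. If labels $l_i$ are supplied in any way, and neither $h_1$ nor $h_2$ makes a margin error at index $i$, then $h$ fits $z_i$. Hence

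$$\widehat{\operatorname{err}}_\gamma(h)\le\widehat{\operatorname{err}}_{\gamma_1}(h_1)+\widehat{\operatorname{err}}_{\gamma_2}(h_2).\tag{3}$$

So our results bound the same error as (1) and (2), using an empirical error that is no larger.

## 4 Spans of random cases

Fix $k$ and $\gamma$. The *span* of a finite set $T$ of cases is

$$\operatorname{sp}T=\Big(\bigcup_{z\in T}\operatorname{box}(z)\Big)^{(k)}.$$

It has the following properties.

(S1) $T\subseteq\operatorname{sp}T$.

(S2) If $T\subseteq T'$, then $\operatorname{sp}T\subseteq\operatorname{sp}T'$.

(S3) If $H$ fits every case in $T$, then $\operatorname{sp}T\subseteq H^{(k)}$.

The condition $z\in\operatorname{sp}\{z_1,\dots,z_n\}$ defines an open subset of $\mathcal Z^{n+1}$, so the events considered below are measurable.

Call $T$ *irredundant* if $z\notin\operatorname{sp}(T\setminus\{z\})$ for every $z\in T$. The *dimension* $\dim_k A$ of a set $A\subseteq\mathcal Z$ is the supremum of the sizes of its finite irredundant subsets. The span and dimension of a set or tuple of sample indices are those of the corresponding cases.

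We use two standard inequalities [15], each of which holds with probability at least $1-e^{-\eta}$. The bounded differences inequality states that $\Phi\le\mathbb E\Phi+\sqrt{n\eta/2}$, if $\Phi$ is a function of $n$ independent variables and changing one of them changes $\Phi$ by at most $1$. Chernoff's inequality states that a binomial variable with mean $\mu$ is at least $\mu-\sqrt{2\mu\eta}$.

**Lemma 4.1** *Fix a sample and a nonempty set $R$ of indices with $\dim_kR\le d$. Choose $b\geq0$ indices uniformly from $R$, with or without replacement. The expected number of $i\in R$ for which $z_i$ lies outside the span of the chosen indices is at most $|R|d/(b+1)$.*

*Proof:* Draw one more index in the same manner. (If none remains, the claim follows from (S1).) In the resulting list of $b+1$ cases, consider the entries that lie outside the span of the other $b$ entries. They are distinct by (S1) and form an irredundant set by (S2), so there are at most $d$ of them. By exchangeability, the last entry is among them with probability at most $d/(b+1)$. The last index is uniform on a subset of $R$ that contains all unspanned indices, and the result follows. □

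The next lemma treats all subsets of the sample at once. A subset is spanned in stages. Later stages have longer descriptions, but concern geometrically fewer cases.

**Lemma 4.2** *Let $z_1,\dots,z_n$ be independent with distribution $P$, let $d\ge1$ be an integer, and let $\eta>0$. With probability at least $1-e^{-\eta}$, every $F\subseteq[n]$ with $\dim_kF\le d$ satisfies*

$$nP(\mathcal Z\setminus\operatorname{sp}F)\le n-|F|+19\sqrt{nd}+\sqrt{n\eta/2}.$$

*Proof:* We may assume $n\geq1$. Let

$$\Phi=\max\{|F|-nP(\operatorname{sp}F):F\subseteq[n],\ \dim_kF\le d\}.$$

Let $\Phi_{-i}$ be the same maximum over sets that omit $i$. It does not depend on $z_i$, and (S2) gives $\Phi_{-i}\le\Phi\le\Phi_{-i}+1$. By the bounded differences inequality, it suffices to prove $\mathbb E\Phi\le19\sqrt{nd}$.

Let $F$ be the lexicographically first maximizer and put $b=4d$. Starting from $R_0=F$, we choose random *blocks* $B_j\in\{\emptyset\}\cup[n]^b$ and set

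$$R_j=\{i\in R_{j-1}:z_i\notin\operatorname{sp}B_j\}.$$

If $|R_{j-1}|\le n4^{-j}$, take $B_j=\emptyset$. Otherwise take $B_j$ uniformly among the tuples in $R_{j-1}^b$ that give $|R_j|\le|R_{j-1}|/4$. By Lemma 4.1 and Markov's inequality, these tuples form a fraction at least $1-4d/(b+1)=1/(b+1)$ of $R_{j-1}^b$. By induction $|R_j|\le n4^{-j}$. We stop at the first $j$ with $4^j>n$, when $R_j$ is empty.

The sets

$$A_j=\operatorname{sp}B_j\setminus\bigcup_{i<j}\operatorname{sp}B_i$$

are disjoint subsets of $\operatorname{sp}F$. Let $a_j$ count the indices of $R_{j-1}\setminus R_j$ that do not occur in $B_j$. Their cases lie in $A_j$, and by (S1) these indices occur in no earlier block. We have $a_j\le n4^{1-j}$. The number of distinct indices in $B_j$ is at most $\min\{b,n4^{1-j}\}\le2^{1-j}\sqrt{bn}$. Summing over $j$ gives

$$\Phi\le\sum_j\big(a_j-nP(A_j)\big)+4\sqrt{nd}.\tag{4}$$

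Let $\pi$ be the distribution that gives mass $1/2$ to $\emptyset$ and mass $1/(2n^b)$ to each tuple in $[n]^b$. Given the sample and the earlier blocks, the distribution of $B_i$ is pointwise at most $2(b+1)4^{ib}\pi$. Since $2(b+1)\le10^d$,

$$\sum_{i\le j}\ln\big(2(b+1)4^{ib}\big)\le dj\ln10+2dj(j+1)\ln4\le c_j,\qquad\text{where } c_j=3d(j+1)^2.$$

Given the sample, the distribution of $(B_1,\dots,B_j)$ is therefore pointwise at most $e^{c_j}\pi^j$.

Now fix a sequence $\beta$ of $j$ blocks, and define $A_\beta$ from it as $A_j$ was defined. Let $\nu_\beta$ count the indices not occurring in $\beta$ whose cases lie in $A_\beta$. Given the cases indexed by $\beta$, this count is binomial, with at most $n$ trials and success probability $P(A_\beta)$. Thus, for $\theta>0$,

$$\mathbb E\big[(1+\theta)^{\nu_\beta}e^{-\theta nP(A_\beta)}\big]\le1.$$

When $(B_1,\dots,B_j)=\beta$ we have $a_j\le\nu_\beta$. Summing over $\beta$, we obtain

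$$\mathbb E\big[(1+\theta)^{a_j}e^{-\theta nP(A_j)}\big]\le e^{c_j}.$$

Jensen's inequality and $\ln(1+\theta)\ge\theta-\theta^2/2$ now give

$$\mathbb E\big[a_j-nP(A_j)\big]\le\frac{c_j}{\theta}+\frac\theta2\,n4^{1-j}.$$

The minimum of the right side over $\theta$ is $\sqrt{6nd}\,(j+1)2^{1-j}$. Since $\sum_{j\ge1}(j+1)2^{1-j}=6$, inequality (4) yields $\mathbb E\Phi\le(6\sqrt6+4)\sqrt{nd}<19\sqrt{nd}$. □

When $F$ omits few indices, we can do better by applying Lemma 4.2 inside a small region.

**Theorem 4.3** *Let $0\le q\le m$ and $\delta\in(0,1)$. With $Q^m$-probability at least $1-\delta$, every $F\subseteq[m]$ with $m-|F|\le q$ satisfies*

$$mQ(\mathcal Z\setminus\operatorname{sp}F)\le m-|F|+110\sqrt{L(q+L)},\tag{5}$$

*where $L=\max\{1,\dim_kF\}+\ln(1/\delta)$.*

*Proof:* Fix an integer $d\ge1$ and put

$$L=d+\ln(1/\delta),\qquad s=\sqrt{L(q+L)},\qquad\eta=4L.$$

Call $F$ *admissible* if $m-|F|\le q$ and $\dim_kF\le d$. Call a sample *bad* if some admissible $F$ violates (5) with this $L$. We show that

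$$\Pr(\text{bad})\le6e^{d-\eta}.\tag{6}$$

The right side equals $6e^{-3d}\delta^4\le\delta2^{-d}$, so summing over $d$ will complete the proof.

If $q>m/2$, then (6) follows directly from Lemma 4.2 with $n=m<2q$. Suppose that $q\le m/2$, and define

$$t=\Big\lfloor\frac{md}{2(q+d)}\Big\rfloor,\qquad U=\mathcal Z\setminus\operatorname{sp}[t],\qquad J=\{i>t:z_i\in U\},\qquad n=|J|.$$

*Step 1: a likely event.* Given the first $t$ cases, $n$ is binomial with mean $(m-t)Q(U)$. Solving Chernoff's inequality for the mean shows that, with probability at least $1-e^{-\eta}$,

$$(m-t)Q(U)\le n+\sqrt{2n\eta}+2\eta.\tag{7}$$

If $Q(U)>0$ and we also condition on $J$, the cases indexed by $J$ are independent with distribution $P=Q(\cdot\mid U)$. Call the sample *regular* if $Q(U)=0$, or if both (7) and the conclusion of Lemma 4.2 for these cases hold. A sample is irregular with probability at most $2e^{-\eta}$.

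*Step 2: what regularity implies.* Suppose that the sample is regular, that $F$ is admissible, and that

$$[t]\subseteq F\qquad\text{and}\qquad n\le4(q+L).\tag{8}$$

We claim that $F$ satisfies (5). By (S2), $\mathcal Z\setminus\operatorname{sp}F\subseteq U\setminus\operatorname{sp}(F\cap J)$, so we may assume $Q(U)>0$. Write $r=m-|F|$. Then

$$\begin{aligned}(m-t)Q(\mathcal Z\setminus\operatorname{sp}F)&\le nP\big(\mathcal Z\setminus\operatorname{sp}(F\cap J)\big)+\sqrt{2n\eta}+2\eta\\&\le|J\setminus F|+19\sqrt{nd}+\sqrt{n\eta/2}+\sqrt{2n\eta}+2\eta\\&\le r+(38+\sqrt8+\sqrt{32}+8)s\ \le\ r+54.5s.\end{aligned}$$

Also $m/(m-t)\le1+d/(2q+d)\le2$. As $r\le q$, we get

$$mQ(\mathcal Z\setminus\operatorname{sp}F)\le r+d/2+109s\le r+110s.$$

*Step 3: reordering a bad sample.* Fix a bad sample and an admissible $F$ that violates (5), again with $r=m-|F|$. Permute the sample uniformly at random, carrying $F$ along. The first $t$ positions all belong to $F$ with probability

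$$\prod_{i=0}^{r-1}\Big(1-\frac t{m-i}\Big)\ge\Big(1-\frac{2t}m\Big)^r\ge\Big(1+\frac dq\Big)^{-q}\ge e^{-d}.$$

(If $q=0$, this probability is $1$.) Given that they do, they are occupied by a uniformly random $t$-subset of $F$. By Lemma 4.1, the conditional expectation of $|F\cap J|$ is at most $md/(t+1)\le2(q+d)$. So $|F\cap J|\le3(q+d)$ with conditional probability at least $1/3$, and in that case $n\le4q+3d\le4(q+L)$.

Thus (8) holds with probability at least $e^{-d}/3$. Whenever it holds, Step 2 shows that the permuted sample is irregular. A random permutation preserves $Q^m$, so

$$\Pr(\text{bad})\,e^{-d}/3\le2e^{-\eta},$$

which is (6). □

## 5 From CBI to extremal graphs

We now estimate the dimension. The case $k=\infty$ is the one needed for categorical hypotheses.

**Lemma 5.1** *If a nonempty set $A\subseteq\mathcal Z$ has projections $A_{\mathcal X}$ and $A_{\mathcal Y}$, then*

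$$\dim_\infty A\le\mathcal M(A_{\mathcal X},\gamma_1/2)+\mathcal M(A_{\mathcal Y},\gamma_2/2)-1.$$

*Proof:* List a nonempty irredundant subset of $A$ as $(x_1,y_1),\dots,(x_n,y_n)$. Let $G_i$ be the graph formed by the first $i$ boxes, and let $c_i$ count its components that contain an edge. Call $x_i$ *new* if it is isolated in $G_{i-1}$, that is, if it is at distance at least $\gamma_1/2$ from every earlier problem. Define new solutions similarly, and let $\nu_i\in\{0,1,2\}$ count the new coordinates of the $i$th case.

The $i$th box is a complete bipartite graph containing $x_i$ and $y_i$. It meets at least $2-\nu_i$ of the components counted by $c_{i-1}$. Indeed, each coordinate that is not new lies in such a component, and by irredundancy $x_i$ and $y_i$ cannot lie in the same one. Therefore $c_i-c_{i-1}\le1-(2-\nu_i)$. Summing gives $1\le c_n\le\sum_i\nu_i-n$.

The new problems are $\gamma_1/2$-separated and the new solutions are $\gamma_2/2$-separated. So $\sum_i\nu_i$ is at most the sum of the two packing numbers. □

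Let $\operatorname{ex}_k(a,b)$ be the largest number of edges in a simple bipartite graph with parts of sizes $a$ and $b$ and with no cycle of length at most $2k$.

**Lemma 5.2** *If $N_1$ and $N_2$ are finite, then for every $k$,*

$$\operatorname{ex}_k\big(\mathcal M(\mathcal X,\gamma_1),\mathcal M(\mathcal Y,\gamma_2)\big)\le\dim_k\mathcal Z\le\operatorname{ex}_k(N_1,N_2).$$

*Proof:* Partition the two spaces into $N_1$ and $N_2$ cells, of diameter at most $\gamma_1/3$ and $\gamma_2/3$ respectively. The box of a case contains the product of its two cells. Given an irredundant set, form a multigraph on the cells with one edge for each case. Suppose it has a cycle of length at most $2k$, possibly two parallel edges. Then the coordinates of one case on the cycle are joined by a path of length at most $2k-1$ through the boxes of the others. This contradicts irredundancy and proves the upper bound.

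For the lower bound, place an extremal graph on a largest $\gamma_1$-separated set of problems and a largest $\gamma_2$-separated set of solutions. Regard its edges as cases. In each space, the open balls of radius $\gamma_j/2$ about the chosen points are disjoint. Suppose that an edge $(u,v)$ lies in the span of the others. In a path witnessing this, replace each vertex by the centre of its ball. The result is a walk from $u$ to $v$ of length at most $2k-1$ that avoids the edge $(u,v)$. The graph then has a cycle of length at most $2k$, a contradiction. □

Clearly $\operatorname{ex}_1(a,b)=ab$ and $\operatorname{ex}_\infty(a,b)=a+b-1$. It is known that

$$\operatorname{ex}_k(a,b)\le(a+b)^{1+1/k}+a+b,\tag{9}$$

and that $\operatorname{ex}_k(n,n)=\Theta(n^{1+1/k})$ for $k=1,2,3,5$. Erdős's girth conjecture asserts the same order for every fixed $k$. See [16] for these facts.

## 6 Error bounds for learning CBI

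In the three upper bounds, $Q$ is arbitrary, $m\ge1$ and $\delta\in(0,1)$. The tolerance $\kappa\in[0,1]$ is fixed in advance, and $\epsilon$ is the function defined in Section 2.2.

**Theorem 6.1** *Fix $\gamma$ and $k\in\{1,2,\dots,\infty\}$. With probability at least $1-\delta$, every $H\subseteq\mathcal Z$ with $\widehat{\operatorname{err}}_\gamma(H)\le\kappa$ satisfies*

$$\operatorname{err}_k(H)\le\widehat{\operatorname{err}}_\gamma(H)+110\,\epsilon\big(d(H)+\ln(1/\delta)\big),$$

*where $d(H)=\max\big\{1,\dim_k\{z_i:H\text{ fits }z_i\}\big\}$.*

*Proof:* Apply Theorem 4.3 with $q=\kappa m$, take $F=\{i:H\text{ fits }z_i\}$, and use (S3). □

For a categorical hypothesis we may take $k=\infty$. Lemma 5.1 then bounds $d(H)$ by the packing numbers of the observed problems and solutions. If we use the packing numbers of the whole spaces instead, the widths can be chosen after seeing the sample, as in [2].

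**Theorem 6.2** *With probability at least $1-\delta$, for all $K$, all $\gamma$ and all categorical $h$ with $\widehat{\operatorname{err}}_\gamma(h)\le\kappa$,*

$$\operatorname{err}(h)\le\widehat{\operatorname{err}}_\gamma(h)+110\,\epsilon\big(2M_1+2M_2+\ln(1/\delta)\big).$$

*Proof:* Take $k=\infty$. For positive integers $a,b$, let $\Gamma_{a,b}$ be the set of $\gamma$ with $M_1\le a$ and $M_2\le b$. For $\gamma\in\Gamma_{a,b}$, let $E(\gamma)$ be the event that some $F$ with $m-|F|\le\kappa m$ violates (5), with $q=\kappa m$ and $L=2a+2b+\ln(1/\delta)$. Lemma 5.1 and Theorem 4.3, applied with confidence parameter $\delta2^{-a-b}$, give $\Pr E(\gamma)\le\delta2^{-a-b}$.

Spans shrink as $\gamma$ decreases, so $E(\gamma)$ grows. If $\Gamma_{a,b}$ is nonempty, it is a product of two intervals. It therefore contains a coordinatewise non-increasing sequence such that each member of $\Gamma_{a,b}$ dominates some term. Hence $\bigcup_{\gamma\in\Gamma_{a,b}}E(\gamma)$ is the union of an increasing sequence of these events, and also has probability at most $\delta2^{-a-b}$. Sum over $a$ and $b$, and use (S3). □

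For categorical hypotheses, a more elementary argument gives small constants and needs no tolerance $\kappa$, at the price of using covering numbers.

**Theorem 6.3** *With probability at least $1-\delta$, for all $K$, all $\gamma$ and all categorical $h$,*

$$\operatorname{err}(h)\le\widehat{\operatorname{err}}_\gamma(h)+\min\Bigg\{\sqrt{\frac{2\Lambda}m},\ \ 2\sqrt{\frac{\widehat{\operatorname{err}}_\gamma(h)\,\Lambda}m}+\frac{4\Lambda}m\Bigg\},$$

*where $\Lambda=(N_1+N_2)\ln4+\ln(1/\delta)$.*

*Proof:* Fix $a,b$ and $\gamma$ with $N_1\le a$ and $N_2\le b$, and for now put $\Lambda=(a+b)\ln4+\ln(1/\delta)$. Partition the spaces into Borel cells as in Lemma 5.2. A two-colouring of the cells defines a *cut* $V$, the set of cases whose two cells have different colours. There are at most $2^{a+b-1}$ cuts. Let $Q_m$ be the empirical measure. By the two inequalities recalled in Section 4, except with probability $2^{a+b}e^{-\Lambda}=\delta2^{-a-b}$, every cut satisfies

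$$Q(V)-Q_m(V)\le\min\Big\{\sqrt{\Lambda/(2m)},\ \sqrt{2Q(V)\Lambda/m}\Big\}.\tag{10}$$

Given $F\subseteq[m]$, put $\hat p=1-|F|/m$. Join a problem cell to a solution cell if their product contains a case indexed by $F$. Let $W$ be the set of cases whose cells lie in different components of this graph. With $k=\infty$, we have $\mathcal Z\setminus\operatorname{sp}F\subseteq W$ and $Q_m(W)\le\hat p$.

Colour the components by independent fair coins. The resulting cut satisfies $\mathbb I_W=2\,\mathbb E\,\mathbb I_V$. Averaging (10), and using the concavity of the square root, gives

$$Q(W)\le\hat p+\min\Big\{\sqrt{2\Lambda/m},\ 2\sqrt{Q(W)\Lambda/m}\Big\}.$$

The second estimate implies $Q(W)\le\hat p+2\sqrt{\hat p\Lambda/m}+4\Lambda/m$.

For fixed $a,b$, the event that these bounds on $Q(\mathcal Z\setminus\operatorname{sp}F)$ fail for some $F$ grows as $\gamma$ decreases. We conclude as in Theorem 6.2. □

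To compare with [2], note that the right side of (1) exceeds $\big(10K(N_1+N_2)+5\ln(1/\delta)\big)/m$, which exceeds $4\Lambda/m$. The two square roots in (2) sum to more than $\sqrt{2\Lambda/m}$. By (3), Theorem 6.3 is therefore strictly stronger than both bounds.

We finish by showing that Theorems 6.1 and 6.2 have the right order.

**Theorem 6.4** *Fix $\mathcal X,\mathcal Y,\gamma,k,m,\kappa$ and $0<\delta\le1/200$. Let $d\ge2$ be an integer.*

*(a) If $d\le\dim_k\mathcal Z$, there is a distribution $Q$, supported on at most $d$ cases, for which the following has probability greater than $\delta$: some $H$ with $\widehat{\operatorname{err}}_\gamma(H)\le\kappa$ satisfies*

$$\operatorname{err}_k(H)\ge\widehat{\operatorname{err}}_\gamma(H)+\frac1{120}\min\big\{1,\ \epsilon(d+\ln(1/\delta))\big\}.$$

*(b) If $d\le M_1+M_2-1$, the same conclusion holds with $H$ categorical and $K=2$.*

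*Proof:* Put $n=d-1$, $q=\kappa m$ and $\ell=\ln(1/\delta)>5$. We first find distinct cases $\zeta_0,\dots,\zeta_n$ with the following property. For each $W\subseteq[n]$, some hypothesis $H_W$ fits every $\zeta_i$ with $i\notin W$, while $\zeta_i\notin H_W^{(k)}$ for every $i\in W$.

In (a), take an irredundant set and let $H_W$ be the union of the boxes of the $\zeta_i$ with $i\notin W$.

In (b), take $\gamma_1/2$-separated problems $u_0,\dots,u_a$ and $\gamma_2/2$-separated solutions $v_0,\dots,v_b$, with $a+b=n$. Let $\zeta_0=(u_0,v_0)$, and let the other cases be $(u_i,v_0)$ and $(u_0,v_j)$ for $i,j\ge1$. For each case indexed by $W$, give category $2$ to its coordinate with nonzero subscript. Give category $1$ to all other points of both spaces. The separation ensures the required property.

Let $Q$ be supported on these cases, and let $\nu_i$ count the occurrences of $\zeta_i$ in the sample. Then $m\,\widehat{\operatorname{err}}_\gamma(H_W)=\sum_{i\in W}\nu_i$, and

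$$G:=m\big(\operatorname{err}_k(H_W)-\widehat{\operatorname{err}}_\gamma(H_W)\big)=\sum_{i\in W}\big(mQ(\zeta_i)-\nu_i\big).$$

We consider two distributions. In both, all unassigned mass goes to $\zeta_0$.

*The dimension term.* Put $\lambda=\max\{q,\min(n,m)\}/(2n)$, and give each of $\zeta_1,\dots,\zeta_n$ mass $\lambda/m$. These masses sum to at most $1/2$. Take $W=\{i\in[n]:\nu_i<\lambda\}$. If $q\ge\min(n,m)$, then $\sum_{i\in W}\nu_i\le n\lambda\le q$. Otherwise $\lambda\le1/2$ and this sum is zero. In both cases $\widehat{\operatorname{err}}_\gamma(H_W)\le\kappa$.

Each $\nu_i$ with $i\geq1$ has variance $\sigma^2\in[\lambda/2,\lambda]$ and fourth central moment at most $\sigma^2+3\sigma^4$. With $w=\min\{\lambda,\sqrt\lambda\}$, Hölder's inequality gives

$$\mathbb E(\lambda-\nu_i)_+=\tfrac12\mathbb E|\nu_i-\lambda|\ge\frac{\sigma^2}{2\sqrt{1+3\sigma^2}}\ge\frac w{\sqrt{40}}.$$

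Also $\mathbb E(\lambda-\nu_i)_+^2\le w^2$. Thus $\mathbb EG\ge nw/\sqrt{40}$ and $\mathbb EG^2\le n^2w^2$. By the Paley–Zygmund inequality,

$$\Pr(G\ge\mathbb EG/2)\ge\frac{(\mathbb EG)^2}{4\,\mathbb EG^2}\ge\frac1{160}>\delta.$$

If $n\ge m$, then $nw=m/2$. Otherwise $nw\ge\frac12\sqrt{n\max\{q,n\}}$. So, with probability greater than $\delta$,

$$G\ge\tfrac1{40}\min\big\{m,\sqrt{n(q+n)}\big\}.\tag{11}$$

*The confidence term.* Put

$$q'=\lfloor q/4\rfloor,\qquad g=\tfrac14\min\big\{m,\sqrt{\ell\max\{q',\ell\}}\big\},\qquad\mu=q'+g\le m/2.$$

Give $\zeta_1$ mass $\mu/m$. Considering $q'\ge\ell$ and $q'<\ell$ separately shows that $g^2/\mu\le\ell/4$.

Let $Q_0$ instead give $\zeta_1$ mass $q'/m$, and let $E=\{\nu_1\le q'\}$. An integer mean of a binomial distribution is a median [17], so $Q_0^m(E)\ge1/2$. The second moment of the likelihood ratio $dQ_0^m/dQ^m$ under $Q^m$ is

$$\Big(1+\frac{g^2}{\mu(m-\mu)}\Big)^m\le e^{2g^2/\mu}\le e^{\ell/2}.$$

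The Cauchy–Schwarz inequality gives $Q^m(E)\ge\sqrt\delta/4>\delta$. On $E$, the choice $W=\{1\}$ has $\widehat{\operatorname{err}}_\gamma(H_W)\le\kappa$. Since $q+\ell\le6\max\{q',\ell\}$, it also has

$$G\ge g\ge\tfrac1{10}\min\big\{m,\sqrt{\ell(q+\ell)}\big\}.\tag{12}$$

Use (11) if $n\ge\ell$, and (12) otherwise. The result follows from $d+\ell\le3\max\{n,\ell\}$ and $\epsilon(3L)\le3\epsilon(L)$. □

Consequently, for $\delta\le1/200$ and $\dim_k\mathcal Z\ge2$, the best distribution-free bound on $\operatorname{err}_k-\widehat{\operatorname{err}}_\gamma$ that is valid for all hypotheses within tolerance $\kappa$ is

$$\Theta\Big(\min\big\{1,\ \epsilon\big(\dim_k\mathcal Z+\ln(1/\delta)\big)\big\}\Big),$$

with absolute constants. For categorical hypotheses the same holds with $M_1+M_2$ in place of $\dim_k\mathcal Z$, provided $M_1+M_2\ge3$.

For example, let $\mathcal X=\mathcal Y=[0,1]^p$, with $p$ fixed and $\gamma_1=\gamma_2\to0$. By Lemma 5.2, the optimal complexity term has order $\gamma_1^{-p(1+1/k)}$ for $k=1,2,3,5$. For any other fixed $k$, it has this order exactly when the girth conjecture holds for that $k$. In any spaces with finite $N_1$ and $N_2$, (9) shows that $k\ge\log_2(N_1+N_2)$ gives $\dim_k\mathcal Z\le3(N_1+N_2)$. So an extension of logarithmic length makes the complexity of arbitrary hypotheses additive in the two covering numbers.

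## 7 Conclusions

Width-based guarantees for CBI need neither separated modes, nor a known separation parameter, nor a distribution-dependent sample size. For categorical hypotheses, the optimal uniform bound depends on the spaces only through the sum of two packing numbers. For arbitrary hypotheses and their $k$-step extensions, it depends on a dimension lying between two extremal numbers for graphs without short cycles.

We have not optimized the constants in Theorems 6.1, 6.2 and 6.4. As in [2], the error measures whether the credible set contains the solution, and says nothing about the size of that set. Since the bounds are uniform over hypotheses, a learner may minimize any measure of size subject to a constraint on the empirical margin error, and keep the guarantee.

## References

[1] E. Hüllermeier. Credible case-based inference using similarity profiles. *IEEE Trans. Knowl. Data Eng.*, 19(6):847–858, 2007.

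[2] M. Anthony and J. Ratsaby. A probabilistic approach to case-based inference. *Theoretical Computer Science*, 589:61–75, 2015.

[3] M. Anthony and J. Ratsaby. Multi-category classifiers and sample width. *Journal of Computer and System Sciences*, 82(8):1223–1231, 2016.

[4] A. Kontorovich and R. Weiss. Maximum margin multiclass nearest neighbors. In *Proceedings of ICML*, 2014.

[5] S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. In *Proceedings of ALT*, 2021.

[6] H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 86:391–423, 2012.

[7] S. Pasteris, F. Vitale, C. Gentile, and M. Herbster. On similarity prediction and pairwise clustering. In *Proceedings of ALT*, 2018.

[8] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[9] J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete & Computational Geometry*, 7:163–173, 1992.

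[10] M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *J. Optim. Theory Appl.*, 148:257–280, 2011.

[11] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

[12] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[13] S. Hanneke. Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, 17(135):1–55, 2016.

[14] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9:81–100, 1993.

[15] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[16] Z. Füredi and M. Simonovits. The history of degenerate (bipartite) extremal graph problems. In *Erdős Centennial*, pages 169–264. Springer, 2013.

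[17] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34:13–18, 1980.
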